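\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{\textbf{Irreducible Solution Models and the\\ Optimal Number of Context Constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semantic embedding states a problem as a set of sentences about a semilattice, together with a scope sentence that singles out the solutions. Martin-Maroto and de Polavieja showed, for positive scope sentences, that each solution is satisfied by an irreducible model made of non-redundant atoms of the freest model, once the embedding has been made tight. Their construction adds $m$ context constants, where $m$ is the number of atomic sentences that tell solutions apart. Here we show that the worst-case number of constants needed for this conclusion is exactly $\lceil\log_2(m+1)\rceil$, while tightness can require $\Omega(m/\log m)$. With $(2+o(1))\log_2 m$ constants the scope sentence can be arbitrary and the irreducible model determines the solution exactly. These constructions may add exponentially many sentences. With polynomially many, $O(m\log\log m/\log m)$ constants suffice and $\Omega(m/\log m)$ can be necessary. We also prove a converse: every embedding has another extension, computable in polynomial time, in which the solutions, if there are any, are in bijection with the models that have the fewest atoms. These models are again irreducible and made of non-redundant atoms.
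\end{abstract}

\section{Introduction}

A finite semilattice can be described by a set of atoms, each of which is responsible for the failure of some inequalities \cite{FAS}. When a problem is written as a list of inequalities and negated inequalities, solving it becomes a matter of choosing atoms. All the candidates belong to the freest model of the inequalities. Usually most of them are redundant, that is, they are unions of other atoms, so it is useful to know when the choice can be confined to the non-redundant ones.

The main result of \emph{Semantic Embeddings in Semilattices} \cite{SES} answers this question under two hypotheses. The scope sentence must be a conjunction of disjunctions of positive atomic sentences, and the embedding must be tight. Each solution is then satisfied by an irreducible model atomized by non-redundant atoms of the freest model \cite[Theorem 24]{SES}. Tightness is obtained by adding a context constant for each of the $m$ sentences of the separator set \cite[Theorem 22]{SES}, and in some problems these constants can be shared \cite[Theorem 25]{SES}. Later work on Algebraic Machine Learning \cite{AML25,AML26} continues to use embeddings in semilattices, but we know of no strengthening of this result.

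Here we strengthen it in three ways. First, we determine its exact cost: $\lceil\log_2(m+1)\rceil$ context constants always suffice, and for every $m$ there is an embedding that needs this many. The saving cannot be obtained through tightness, which can require $\Omega(m/\log m)$ constants. Our construction may add exponentially many sentences. We show that this is unavoidable, and we determine up to a factor $O(\log\log m)$ the number of constants needed when only polynomially many sentences are added.

Second, we remove the hypothesis on the scope sentence. The model built in the proof of \cite[Theorem 24]{SES} satisfies the sentences of the given solution, but it may satisfy others as well and so represent a different solution. With about twice the optimal number of constants we obtain, for any scope sentence, an irreducible model of precisely the given solution.

Third, we prove a converse. The result of \cite{SES} places the solutions among the irreducible models, which may also include many models that violate the scope sentence. We give a second extension, of polynomial size, in which counting atoms distinguishes the two: if the problem is solvable, the smallest models are in bijection with the solutions. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time construction can exclude all the unwanted irreducible models.

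Several of our tools come from other fields. Non-redundant atoms are the complements of the meet-irreducible sets of a closure system, known in Horn logic as characteristic models \cite{Khardon,Wild}; see \cite{Babin} for the complexity of listing them. Our counter adapts Berger's code \cite{Berger}, which makes binary words incomparable by appending their number of zeros. The matching lower bound develops the kind of counting used by Erd\H{o}s and Shelah for partitions into union-free families \cite{ES}. The bound for few sentences uses the satisfiability coding argument of Paturi, Pudl\'ak and Zane \cite{PPZ}, which gives a similar trade-off for encodings of parity \cite{EKMS}. The converse uses the standard translation of computations into clauses \cite{Cook,Tseitin} and the representation of a Boolean variable by two symbols, familiar from reductions to Horn optimization \cite{MIM}.

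Section \ref{sec:def} fixes the definitions and describes the results in their terms. Sections \ref{sec:trivial} and \ref{sec:queens} contain examples, and section \ref{sec:pre} collects the facts about atoms that we need. The constructions are in section \ref{sec:theorems}, and the main lower bounds on context constants are in section \ref{sec:context}.

\section{Definitions}\label{sec:def}

We work with semilattices generated by a finite set $C$ of constants. A term is an idempotent sum of constants, and we identify it with a non-empty subset of $C$. A duple is a pair of terms $(a,b)$, asserted either positively, $a\le b$, or negatively, $a\not\le b$. The freest model of a set $T$ of positive duples is $F_C(T)$. The next two definitions are taken from \cite{SES}.

\begin{definition}
An \emph{embedding} $(C,R,\Xi)$ with \emph{separator set} $\Gamma$ consists of a set $R=R^+\cup R^-$ of positive and negative duples over $C$, a set $\Gamma$ of positive duples over $C$, and a Boolean combination $\Xi$ of members of $\Gamma$, the \emph{scope sentence}. For $S\subseteq\Gamma$, the sentence $\gamma_S$ asserts the duples of $S$ and denies those of $\Gamma-S$. The set $S$ is a \emph{solution} if $\gamma_S$ implies $\Xi$ and $R\wedge\gamma_S$ has a model. Such a model is a \emph{solution model} for $S$.
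\end{definition}

As in \cite{SES}, the interpretation sentence can be taken to be the disjunction of the $\gamma_S$ over all solutions, so we do not mention it again. Throughout, $m=|\Gamma|\ge1$ and logarithms are in base 2. We call $\Xi$ \emph{positive} if it is a conjunction of disjunctions of members of $\Gamma$.

\begin{definition}
A set of atoms is an \emph{irreducible model} of a set of duples if it spawns a model of them and no proper subset does. An embedding is \emph{tight} if, for each solution $S$, the non-redundant atoms of $F_C(R^+\cup S)$ are non-redundant in $F_C(R^+)$.
\end{definition}

The zero atom $\ominus_C$ has no effect on any duple. We add it tacitly whenever the axioms of atomized semilattices call for it, and we leave it out when counting the atoms of a model or requiring them to be non-redundant.

\subsection{Covering and faithful extensions}

\begin{definition}
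An \emph{extension} of $(C,R,\Xi)$ is an embedding $(C',R',\Xi)$ with the same separator set such that $C\subseteq C'$, $R\subseteq R'$, and every model of $R$ over $C$ is the restriction of a model of $R'$. Its \emph{context constants} are the members of $C'-C$.
\end{definition}

An extension entails no new Boolean combination of duples over $C$. It therefore has the same solutions as the original, and it is concise or complete in the sense of \cite{SES} whenever the original is. An extension of an extension is an extension. The construction of \cite[Theorem 22]{SES} is a tight extension with $m$ context constants.

\begin{definition}
An embedding is \emph{covering} if, for each solution $S$, some irreducible model of $R$ atomized by non-redundant atoms of $F_C(R^+)$ satisfies $S$. It is \emph{faithful} if this model can always be chosen to satisfy $\gamma_S$.
\end{definition}

Covering is the conclusion of \cite[Theorem 24(iii)]{SES}. When $\Xi$ is positive, a model that satisfies a solution $S$ also satisfies $\Xi$. For other scope sentences this can fail, and faithfulness is the appropriate requirement.

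Theorems \ref{counter} and \ref{exact} show that the worst-case number of context constants needed for a covering extension is exactly $\lceil\log(m+1)\rceil$. Theorem \ref{faithful} gives faithful extensions, and theorem \ref{cube} gives the cost of tightness and of having few duples. The worst-case numbers are as follows.

\begin{center}
\begin{tabular}{l|c|c}
Extension & Lower bound & Upper bound\\ \hline
covering & $\lceil\log(m+1)\rceil$ & $\lceil\log(m+1)\rceil$\\
faithful & $\lceil\log(m+1)\rceil$ & $2\log m+O(\log\log m)$\\
either, $m^{O(1)}$ new duples & $\Omega(m/\log m)$ & $O(m\log\log m/\log m)$\\
tight & $\Omega(m/\log m)$ & $m$ \cite{SES}
\end{tabular}
\end{center}

Theorem \ref{converse} is the converse. Its extension has polynomially many context constants, and theorem \ref{limits} shows that for arbitrary scope sentences logarithmically many would not do.

\section{A trivial example}\label{sec:trivial}

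Take $C=\{b,c,x\}$, $R=\{c\not\le b\}$ and $\Gamma=\{c\le x\}$, with scope sentence $c\le x$. The only solution is $\Gamma$. In this section we index atoms by the constants above them.

\underline{First embedding}: no context constants. A solution model needs an atom that is below $c$ and not below $b$. This atom must also be below $x$, so it is $\phi_{cx}$. It is redundant in $F_C(\emptyset)=[\phi_b,\phi_c,\phi_x]$, and the embedding is not covering.

\underline{Second embedding}: add a constant $g$ and the duple $b\odot c\le x\odot g$. The atom $\phi_c$ violates the new duple, while $\phi_{cx}$ respects it and becomes non-redundant. This extension is covering.

Covering is weaker than faithful, even for tight embeddings with a positive scope sentence. The fifth embedding in \cite[Section 3]{SES} is tight, has three solutions and has no negative duples. Its only irreducible model is the one-element semilattice, which is a solution model for just one of the three. A faithful extension may therefore have to add negative duples.

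\section{N-Queens and Sudoku}\label{sec:queens}

Our bound depends only on the number of different right-hand sides in $\Gamma$. In the N-Queens embeddings of \cite{SES} the separator duples are $Q_{ij}\le B$ and $E_{ij}\le B$, where $B$ stands for the board, and an $M\times M$ board uses $2M^2$ context constants. Delete these constants and their duples. Since $B$ is the only right-hand side, theorem \ref{counter} restores the covering property with one constant $g$ and one duple,
\[
\top\le B\odot g,
\]
where $\top$ is the sum of all the constants. In the same way, one constant replaces the 729 context constants of the Sudoku embedding. We do not claim that these extensions are explicit, a further property that the construction of \cite{SES} provides.

\section{Prerequisites}\label{sec:pre}

An atom $\phi$ is determined by its upper constant segment $U^c(\phi)$. It is more convenient for us to use the complement, called the pinning term in \cite{FAS}. \emph{From now on we identify $\phi$ with the proper subset $X=C-U^c(\phi)$ of $C$.} The zero atom is the empty set.

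A set $X\subseteq C$ \emph{discriminates} $(a,b)$ if $b\subseteq X$ and $a\not\subseteq X$. For a set $T$ of positive duples, $X$ is \emph{$T$-closed} if it discriminates no member of $T$. Intersections of $T$-closed sets are $T$-closed. If $C\subseteq C'$, the \emph{trace} of $Z\subseteq C'$ is $Z\cap C$. A set and its trace discriminate the same duples over $C$.

We use the following facts from \cite[Theorems 7, 19 and 22]{FAS}. Every set of atoms spawns a model, in which $a\le b$ holds exactly when none of these atoms discriminates $(a,b)$. Every model arises in this way. The restriction to $C$ of a model over $C'$ is spawned by those traces of its atoms that differ from $C$.

The next lemma is standard in the language of closure systems \cite{Wild,Babin}.

\begin{lemma}\label{basic}
Let $T$ be a set of positive duples over $C$.\\
i) The atoms of $F_C(T)$ are the $T$-closed proper subsets of $C$.\\
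ii) Such an atom is non-redundant if and only if, for some constant $c$, it is maximal among the $T$-closed sets that omit $c$. In particular, an atom that is the intersection of two strictly larger $T$-closed sets is redundant.\\
iii) If some $T$-closed set discriminates $(a,b)$, then so does a non-redundant atom of $F_C(T)$, and one can be found in polynomial time.
\end{lemma}
\begin{proof}
(i) A set of atoms spawns a model of $T$ exactly when all its members are $T$-closed. Taking all of them gives the freest model.\\
(ii) By \cite[Definition 2.6]{FAS}, $X$ is redundant when each $c\notin X$ is omitted by an atom of the model that strictly contains $X$. The stated condition is the negation of this.\\
(iii) Compute the least $T$-closed set containing $b$ by repeatedly adding the left-hand side of any duple of $T$ whose right-hand side is present. This set omits some $c\in a$. Go through the constants, adding each one and closing again whenever this keeps $c$ out. The result is maximal among the $T$-closed sets that omit $c$.
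\end{proof}

Let $\top$ be the sum of all the constants of the embedding being defined. An atom discriminates $(\top,t)$ exactly when it contains $t$. To \emph{forbid} $t$ is to add the duple $\top\le t$, so that no atom of a model contains $t$. To \emph{require} $t$ is to add $\top\not\le t$, so that some atom does.

\section{Theorems}\label{sec:theorems}

The context constants of the first construction record, in binary, how many right-hand sides of $\Gamma$ an atom does not contain.

\begin{theorem}\label{counter}
Let $(C,R,\Xi)$ be an embedding with any scope sentence. Split the $r\le m$ different right-hand sides of $\Gamma$ into non-empty blocks of sizes $r_1,\dots,r_t$. There is an extension $(C',R',\Xi)$ that adds $\sum_i\lceil\log(r_i+1)\rceil$ context constants, at most $\sum_i r_i2^{r_i+1}$ positive duples and no negative duples, such that:\\
i) For every $T\subseteq\Gamma$, each non-redundant atom of $F_C(R^+\cup T)$ is the trace of a non-redundant atom of $F_{C'}(R'^+)$.\\
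ii) For each solution $S$ there is an irreducible model of $R'\wedge\gamma_S$ atomized by non-redundant atoms of $F_{C'}(R'^+)$.\\
iii) The extension is covering.\\
With a single block, the number of context constants is $\lceil\log(r+1)\rceil\le\lceil\log(m+1)\rceil$.
\end{theorem}
\begin{proof}
For the $i$-th block $\mathcal B_i$ take a set $G_i$ of $\lceil\log(r_i+1)\rceil$ new constants, with weights $1,2,4,\dots$. Write $\mathrm{val}(H)$ for the total weight of $H\subseteq G_i$. Each integer from $0$ to $r_i$ is the value of exactly one such $H$. Whenever $\mathcal D\subseteq\mathcal B_i$ and $H\subseteq G_i$ satisfy $|\mathcal D|+\mathrm{val}(H)>r_i$, forbid the sum of the members of $\mathcal D$ and $H$. Since $2^{|G_i|}\le 2r_i$, this adds at most $r_i2^{r_i+1}$ duples for the block.

Define the $i$-th load of $Z\subseteq C'$ by
\[
\lambda_i(Z)=|\{b\in\mathcal B_i: b\subseteq Z\}|+\mathrm{val}(Z\cap G_i).
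\]
A proper subset $Z$ of $C'$ is $R'^+$-closed if and only if its trace is $R^+$-closed and $\lambda_i(Z)\le r_i$ for all $i$. For an atom $X$ of $F_C(R^+)$, let $\widehat X$ be the unique set with trace $X$ and $\lambda_i(\widehat X)=r_i$ for all $i$. It is $R'^+$-closed. Replacing each atom $X$ of a model of $R$ by $\widehat X$ gives a model of $R'$ that restricts to it, so we have an extension.

(i) Let $X$ be maximal among the $(R^+\cup T)$-closed sets that omit $c$, and let $Z\supseteq\widehat X$ be an $R'^+$-closed set that omits $c$. Both summands of each load are monotone, and $\lambda_i(Z)\le r_i=\lambda_i(\widehat X)$. Hence $Z$ and $\widehat X$ contain the same context constants and the same right-hand sides of $\Gamma$.

Suppose that $(a\le b)\in T$ and $b\subseteq Z$. Then $b\subseteq X$, and so $a\subseteq X\subseteq Z$. Thus the trace of $Z$ is $(R^+\cup T)$-closed, and it equals $X$ by maximality. It follows that $Z=\widehat X$, and $\widehat X$ is non-redundant by lemma \ref{basic}(ii).

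(ii) Since $S$ is a solution, each duple of $R^-$ or of $\Gamma-S$ is discriminated by an $(R^+\cup S)$-closed set. By lemma \ref{basic}(iii) it is discriminated by a non-redundant atom $X$ of $F_C(R^+\cup S)$. The corresponding atoms $\widehat X$ spawn a model of $R'\wedge\gamma_S$ and are non-redundant by (i). Take a minimal subset that still spawns such a model.

(iii) Within the model in (ii), take a minimal subset that satisfies $R^-$. Removing atoms preserves positive duples, so this is an irreducible model of $R'$ that satisfies $S$.
\end{proof}

In part (ii) some atoms may be needed only for $\gamma_S$. We now give each such atom a negative duple of its own, so that the model becomes irreducible for the embedding set alone.

\begin{theorem}\label{faithful}
Every embedding, with any scope sentence, has:\\
i) a faithful extension with at most $2\log m+O(\log\log m)$ context constants;\\
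ii) a faithful extension, computable in polynomial time, with $O(m\log\log m/\log m)$ context constants and $O(m^2)$ new duples.
\end{theorem}
\begin{proof}
Start from an extension $(C',R',\Xi)$ given by theorem \ref{counter}. Let $\ell$ be least with $\binom{\ell}{\lfloor\ell/2\rfloor}\ge m+1$, and put $h=\lfloor\ell/2\rfloor$. Then $1\le h<\ell$, and $\ell\le\log m+O(\log\log m)$ because $\binom\ell h\ge2^\ell/(\ell+1)$. Add a set $W$ of $\ell$ new constants and choose different $h$-element subsets $u_0$ and $u_\sigma$, $\sigma\in\Gamma$, of $W$. Forbid every $(h+1)$-element subset of $W$, and require $u_\sigma$ for each $\sigma\in\Gamma$. Call the result $(C'',R'',\Xi)$. By the minimality of $\ell$ we have $\binom\ell{h+1}\le2m$, so at most $3m$ duples were added.

The $R''^+$-closed proper subsets of $C''$ are the sets $Z\cup u$, where $Z\subseteq C'$ is $R'^+$-closed, $u\subseteq W$ and $|u|\le h$. The atoms of a model of $R'$, together with the sets $C'\cup u_\sigma$, spawn a model of $R''$ that restricts to it. So we have an extension.

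If $|u|=h$, every closed proper subset of $C''$ that contains $u$ meets $W$ exactly in $u$. By lemma \ref{basic}(ii), $Z\cup u$ is then non-redundant in $F_{C''}(R''^+)$ whenever $Z$ is a non-redundant atom of $F_{C'}(R'^+)$. It is also non-redundant when $Z=C'$, as it is then a maximal closed proper subset.

Let $S$ be a solution and $A$ the set of atoms given by theorem \ref{counter}(ii). For $\sigma\in\Gamma-S$ choose $Z_\sigma\in A$ that discriminates $\sigma$. For $\sigma\in S$ put $Z_\sigma=C'$. Let $A_1=\{Z_\sigma\cup u_\sigma:\sigma\in\Gamma\}$, and let $A_0$ be a minimal subset of $\{Z\cup u_0:Z\in A\}$ such that $A_0\cup A_1$ satisfies $R^-$. The atoms of $A_0\cup A_1$ are non-redundant and spawn a model of $R''\wedge\gamma_S$. Each atom of $A_0$ is needed for $R^-$, and $Z_\sigma\cup u_\sigma$ is the only atom that contains the required term $u_\sigma$. Hence this is an irreducible model of $R''$, and the extension is faithful.

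For (i) use a single block in theorem \ref{counter}. For (ii) use at most $\lceil m/w\rceil$ blocks of size at most $w=\lceil\log(m+1)\rceil$. Each block contributes $O(\log\log m)$ constants and $O(wm)$ duples.
\end{proof}

The extensions above do not depend on the scope sentence. The next one does, and it turns that sentence into a condition on the number of atoms.

\begin{theorem}\label{converse}
Let $(C,R,\Xi)$ be an embedding with any scope sentence, and let $K$ be the number of different right-hand sides in $\Gamma\cup R^-$. In time polynomial in the size of $(C,R,\Xi,\Gamma)$ one can compute an extension $(C',R',\Xi)$ such that:\\
i) Every model of $R'$ has at least $K+1$ atoms.\\
ii) Every model of $R'$ with $K+1$ atoms is a solution model, and each solution has exactly one such model.\\
iii) These models are irreducible models of $R'$ atomized by non-redundant atoms of $F_{C'}(R'^+)$. In particular, the extension is faithful.
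\end{theorem}
\begin{proof}
Let $b_1,\dots,b_K$ be the right-hand sides. For $S\subseteq\Gamma$, let $X_j(S)$ be the least $(R^+\cup S)$-closed set containing $b_j$; it may equal $C$. If any $(R^+\cup S)$-closed set discriminates $(a,b_j)$, then $X_j(S)$ does. So $S$ is a solution if and only if its truth assignment satisfies $\Xi$ and every duple of $R^-$ and of $\Gamma-S$ is discriminated by some $X_j(S)$.

Call a tuple $(X_1,\dots,X_K)$ of subsets of $C$ \emph{canonical} if it equals $(X_1(S),\dots,X_K(S))$ for a solution $S$. The only candidate for $S$ is the set of duples of $\Gamma$ that no $X_j$ discriminates. Hence canonical tuples are in bijection with solutions, and they can be recognized in polynomial time. Write this test as a Boolean circuit with inputs $v_{j,c}$, meaning $c\in X_j$. Introduce a variable for each gate, clauses that define its value, and a clause asserting the output \cite{Cook,Tseitin}. We obtain in polynomial time a set $\Phi$ of non-empty clauses whose satisfying assignments are in bijection with the canonical tuples. Split its set of variables as $V=V_1\cup\dots\cup V_K$, placing $v_{j,c}$ in $V_j$ and the gate variables in $V_1$.

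The context constants are $e_0,\dots,e_K$ and two constants $v^0,v^1$ for each $v\in V$. Require each context constant, and add the following positive duples, where $c$ runs over $C$:
\begin{itemize}
\item[(a)] Forbid $e_i\odot e_j$ for $i\ne j$, and $v^0\odot v^1$ for $v\in V$.
\item[(b)] Forbid $e_j\odot v^0$ and $e_j\odot v^1$ for $j\ge1$ and $v\notin V_j$.
\item[(c)] For $j\ge1$, forbid $e_j\odot v_{j,c}^1\odot c$ and add $c\le e_j\odot v_{j,c}^0$. Also add $c\le e_0$.
\item[(d)] For each clause of $\Phi$, forbid the sum of $e_0$ and all the $v^\varepsilon$ such that $v=\varepsilon$ falsifies a literal of the clause.
\end{itemize}
Every new positive duple has a context constant on its right-hand side, and every forbidden term has at least two. Therefore the atoms of a model of $R$, together with the sets $C\cup\{z\}$ for all context constants $z$, spawn a model of $R'$ that restricts to it. So we have an extension.

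(i) Each $e_j$ lies in some atom, and by (a) no atom contains two of them.

(ii) In a model with $K+1$ atoms, let $Z_j$ be the atom containing $e_j$. Take $v\in V_j$. Both $v^0$ and $v^1$ lie in some atom. By (b) they can only lie in $Z_0$ or $Z_j$, and by (a) they do not lie together. So there is a value $\alpha(v)$ such that, of these two constants, $Z_0$ contains only $v^{\alpha(v)}$ and $Z_j$ contains only $v^{1-\alpha(v)}$. By (d) the assignment $\alpha$ satisfies $\Phi$. Let $(X_1,\dots,X_K)$ be its canonical tuple. The duples in (c) now determine the traces, and we get
\begin{equation}\label{atoms}
\begin{aligned}
Z_0&=C\cup\{e_0\}\cup\{v^{\alpha(v)}:v\in V\},\\
Z_j&=X_j\cup\{e_j\}\cup\{v^{1-\alpha(v)}:v\in V_j\}\qquad(1\le j\le K).
\end{aligned}
\end{equation}
Conversely, let $\alpha$ be the assignment that corresponds to a solution $S$. The sets \eqref{atoms} respect (a)--(d), and each context constant lies in one of them. Their traces are $C$ and the $X_j(S)$, so they spawn a model of $R'\wedge\gamma_S$. This gives the bijection.

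(iii) The atom $Z_j$ is the only one containing $e_j$, so the model is irreducible. Adding a context constant to any $Z_j$ completes a term forbidden in (a) or (b). If $j\ge1$ and $c\in C-X_j$, then $v_{j,c}^1\in Z_j$, and adding $c$ completes a term forbidden in (c). Thus each $Z_j$ is a maximal $R'^+$-closed proper subset of $C'$, and it is non-redundant.
\end{proof}

\begin{theorem}\label{limits}
i) Suppose that a polynomial-time algorithm extends every embedding so that, whenever a solution exists, every irreducible model of $R'$ atomized by non-redundant atoms of $F_{C'}(R'^+)$ satisfies $\Xi$. Then $\mathrm P=\mathrm{NP}$.\\
ii) For each $m$ there is a solvable embedding, whose scope sentence may have exponential length, with the following property. If the sets $S\subseteq\Gamma$ such that $\gamma_S$ holds in some model of an extension with the fewest atoms are exactly the solutions, then that extension has at least $m/2-O(\log m)$ context constants.
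\end{theorem}
\begin{proof}
(i) Given a Boolean formula in $n$ variables, take constants $b,x_1,\dots,x_n$ and $R=\emptyset$. Let $\Gamma$ consist of the duples $x_i\le b$, and obtain $\Xi$ by substituting them for the variables. Every truth assignment to $\Gamma$ has a model, so the solutions are the satisfying assignments. Compute the extension $R'$, which has a model because $R$ does. By lemma \ref{basic}(iii), find a non-redundant atom that discriminates each duple of $R'^-$, and then delete atoms one at a time while $R'^-$ remains satisfied. This produces an irreducible model in polynomial time. It satisfies $\Xi$ if and only if the formula is satisfiable.

(ii) Take $W$ and $\ell$ as in the proof of theorem \ref{faithful}, and different $\lfloor\ell/2\rfloor$-element subsets $u_1,\dots,u_m$ of $W$. Let $C=W\cup\{c\}$, $R=\emptyset$ and $\Gamma=\{c\le u_i:1\le i\le m\}$. For any $S\subseteq\Gamma$, the atoms $u_i$ with $(c\le u_i)\notin S$ spawn a model of $\gamma_S$. So each of the $2^{2^m}-1$ non-empty families of subsets of $\Gamma$ is the set of solutions for some $\Xi$. For an extension with the stated property, the pair $(C',R')$ determines this family. Up to renaming, there are at most $(k+1)2^{2\cdot4^{\ell+1+k}}\le2^{3\cdot4^{\ell+1+k}}$ such pairs with at most $k$ context constants. If $k$ constants suffice for all the families, then $3\cdot4^{\ell+1+k}\ge2^m-1$, and the bound follows from $\ell=O(\log m)$.
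\end{proof}

\section{Context Constants}\label{sec:context}

We now show that the number of constants in theorem \ref{counter} cannot be lowered, even for the positive scope sentences considered in \cite{SES}. The extension is allowed any number of new duples of either sign.

\begin{theorem}\label{exact}
For every $m\ge1$ there is an embedding with $|\Gamma|=m$, a positive scope sentence and $O(m^3)$ constants and duples, every covering extension of which has at least $\lceil\log(m+1)\rceil$ context constants.
\end{theorem}
\begin{proof}
The case $m=1$ is the first embedding of section \ref{sec:trivial}. Let $m\ge2$ and $L=m^2+1$. The indices below range over $1\le j\le m$, $1\le q\le m+1$ and $1\le p\le L$. The constants are $b_1,\dots,b_{m+1}$, $d_1,\dots,d_{m+2}$ and, for each $q$, $a_{q,1},\dots,a_{q,L+1}$. The positive duples are
\begin{gather*}
b_j\le b_{j+1},\qquad d_q\le d_{q+1},\qquad a_{q,p}\le a_{q,p+1},\\
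\top\le b_{m+1},\qquad \top\le a_{q,1}\odot a_{q',1}\quad(q\ne q'),\\
b_1\odot d_q\le a_{q,1},\qquad d_{m+2}\le b_m,\qquad b_m\le a_{q,1}\odot d_{q+1}.
\end{gather*}
The negative duples are $a_{q,p+1}\not\le a_{q,p}$ and $d_{q+1}\not\le d_q$. The separator set consists of the duples $\sigma_j=(b_{j+1}\le b_j)$, and $\Xi=\bigwedge_{j<j'}(\sigma_j\vee\sigma_{j'})$.

Put $D_i=\{d_1,\dots,d_i\}$ and
\[
X_{q,p,j}=\{a_{q,1},\dots,a_{q,p}\}\cup\{b_1,\dots,b_j\}\cup
\begin{cases}D_q&\text{if }j<m,\\ D_{m+2}&\text{if }j=m.\end{cases}
\]
The sets $D_q$ and $X_{q,p,j}$ are $R^+$-closed. The first discriminates no duple of $\Gamma$, and the second discriminates only $\sigma_j$. Hence $S_j=\Gamma-\{\sigma_j\}$ is a solution, with a model spawned by all the $D_q$ and all the $X_{q,p,j}$ with this $j$.

These atoms are forced. Let $X$ be an $R^+$-closed set that discriminates $(a_{q,p+1},a_{q,p})$. The first two rows of duples show that its $a$-constants are $a_{q,1},\dots,a_{q,p}$ and that it omits $b_{m+1}$. By the third row it contains $b_1$ and $d_q$, it contains $d_{m+2}$ if it contains $b_m$, and it omits $d_{q+1}$ otherwise. So $X$ is one of $X_{q,p,1},\dots,X_{q,p,m}$, and if it is $S_j$-closed then it is $X_{q,p,j}$. Next, let $X$ be an $(R^+\cup S_m)$-closed set that discriminates $(d_{q+1},d_q)$. It omits $d_{m+2}$, hence $b_m$, and hence $b_1$ because of $S_m$. Therefore it contains no $b$-constant and no $a$-constant, and $X=D_q$.

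Suppose that a covering extension has a set $G$ of $k$ context constants with $2^k\le m$. By the previous paragraph there are subsets $H_{q,p,j}$ and $H_q$ of $G$ such that all the sets
\[
X_{q,p,j}\cup H_{q,p,j}\qquad\text{and}\qquad D_q\cup H_q
\]
are non-redundant atoms of $F_{C'}(R'^+)$. There are $m+1$ values of $q$, so we can fix $q<q'$ with $H_q=H_{q'}$.

For each $j$ and each $H\subseteq G$, discard the largest $p$ with $H_{q,p,j}=H$, if there is one. At most $m^2$ values are discarded, so some $p$ remains. Fix it. For each $j$ there is then some $p'>p$ with $H_{q,p',j}=H_{q,p,j}$. If $H_{q,p,j}\subseteq H_{q,p,j'}$ for some $j<j'$, then
\[
X_{q,p,j}\cup H_{q,p,j}=(X_{q,p',j}\cup H_{q,p',j})\cap(X_{q,p,j'}\cup H_{q,p,j'})
\]
is the intersection of two strictly larger closed sets, contrary to lemma \ref{basic}(ii). So no such inclusion holds.

The $m$ sets $H_{q,p,1},\dots,H_{q,p,m}$ are therefore different, and they exhaust the subsets of $G$. One of them is $G$ itself, and it can only be the first. Since $m\ge2$, the $d$-constants of $X_{q,p,1}$ are those of $D_q$, and
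\[
D_q\cup H_q=(D_{q'}\cup H_{q'})\cap(X_{q,p,1}\cup G).
\]
This makes $D_q\cup H_q$ redundant, a contradiction. Hence $2^k\ge m+1$.
\end{proof}

The last theorem uses an embedding with a single duple. For $n\ge2$, let $P_n$ have constants $b,c,x_1,\dots,x_n$ and
\[
R=\{c\not\le b\},\qquad \Xi=\bigwedge_{i=1}^n\big((x_i\le b)\vee(c\le x_i)\big).
\]
Its separator set consists of the $m=2n$ duples that occur in $\Xi$.

\begin{theorem}\label{cube}
Consider an extension of $P_n$ with $k$ context constants.\\
i) If it is tight, then $k\ge \dfrac{n}{3\log n}-1$.\\
ii) If it is covering and has at most $s\ge1$ positive duples, then
\[
k\ge\frac{n-2}{2w+2}-2,\qquad\text{where } w=\lceil\log(4s(n+1))\rceil .
\]
In particular, $s=m^{O(1)}$ forces $k=\Omega(m/\log m)$, and $k=O(\log m)$ forces $s\ge2^{\Omega(m/\log m)}$.
\end{theorem}
\begin{proof}
Let $G$ be the set of context constants, and let ``closed'' mean $R'^+$-closed. For $I\subseteq[n]$ put
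\[
S_I=\{x_i\le b:i\in I\}\cup\{c\le x_i:i\notin I\},\qquad X_I=\{b\}\cup\{x_i:i\in I\}.
\]
The atom $X_I$ spawns a model of $R\wedge\gamma_{S_I}$, so $S_I$ is a solution. An $S_I$-closed set that contains $b$ and omits $c$ has trace $X_I$. Thus every model of $R'\cup S_I$ has an atom with trace $X_I$.

(i) For $H\subseteq G$, let $\mathcal L_H$ be the family of sets $I$ such that $X_I\cup H'$ is closed for some $H'$ with $H\subseteq H'\subseteq G$. This family is closed under intersection, and $|\mathcal L_\emptyset|=2^n$. Let $\mathcal L_H^*$ consist of the intersections of two incomparable members of $\mathcal L_H$. We claim that
\begin{equation}\label{two}
\mathcal L_H^*\subseteq\bigcup_{g\in G-H}\mathcal L_{H\cup\{g\}}
\qquad\text{and}\qquad
|\mathcal L_H|\le n+1+\binom n2|\mathcal L_H^*|.
\end{equation}

If $I\in\mathcal L_H^*$, some closed set $Z=X_I\cup H'$ with $H'\supseteq H$ is the intersection of two strictly larger closed sets. So $Z$ is redundant in $F_{C'}(R'^+)$. It is also an atom of $F_{C'}(R'^+\cup S_I)$, and by tightness it is redundant there too. Hence a strictly larger $(R'^+\cup S_I)$-closed set omits $c$. That set still has trace $X_I$, so it contains a context constant outside $H'$. This proves the inclusion.

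For the inequality, write $\langle E\rangle$ for the least member of $\mathcal L_H$ containing $E$, when there is one. Given $I\in\mathcal L_H$, choose a minimal $E$ with $\langle E\rangle=I$. At most $n+1$ members arise from sets with $|E|\le1$. Otherwise take different $i,j\in E$. By minimality, $\langle E-\{i\}\rangle$ contains $j$ but not $i$, and $\langle E-\{j\}\rangle$ contains $i$ but not $j$. Their intersection $J$ belongs to $\mathcal L_H^*$, and $I=\langle J\cup\{i,j\}\rangle$. So $J$ and $\{i,j\}$ determine $I$, which proves \eqref{two}.

We may assume that $k\le n$. Let $f_t$ be the largest value of $|\mathcal L_H|$ with $|G-H|=t$. By \eqref{two}, $f_0\le n^2$ and $f_t\le n^2+\frac12n^3f_{t-1}$. By induction $f_t\le n^{3t+2}$, and so $2^n=f_k\le n^{3k+2}$.

(ii) For each $I$ choose a non-redundant atom $Z_I=X_I\cup H_I$. It is maximal among the closed sets that omit some constant $c_I$. Call $I$ \emph{good} if $|I|\le n/2$ and every right-hand side in $R'^+$ that contains more than $w$ of the $x_i$ contains at least two of them outside $X_I$. One right-hand side excludes at most a fraction $(n+1)2^{-w}\le1/(4s)$ of all sets $I$. At least half of all sets have $|I|\le n/2$, so at least $2^{n-2}$ sets are good.

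Let $I$ be good. At least $n/2-1$ indices $i\notin I$ have $x_i\ne c_I$. For such an $i$ the set $Z_I\cup\{x_i\}$ is not closed, so there are a duple $(a\le t)\in R'^+$ and a constant $y\in a$ with
\[
t\subseteq Z_I\cup\{x_i\},\qquad y\notin Z_I\cup\{x_i\}.
\]
Since $Z_I$ is closed, $x_i\in t$. Since $I$ is good, $t$ contains at most $w$ of $x_1,\dots,x_n$. Hence $N_i=\{j\ne i:x_j\in t\cup\{y\}\}$ has at most $w$ elements. If $J\subseteq[n]$ agrees with $I$ on $N_i$ and $X_J\cup H_I$ is closed, then $i\notin J$, since otherwise $X_J\cup H_I$ would discriminate $(a,t)$.

We finish with the coding argument of \cite{PPZ}. Fix $H\subseteq G$ such that $\mathcal E=\{J:X_J\cup H\text{ is closed}\}$ is not empty. Generate a member of $\mathcal E$ by deciding the membership of the indices in a uniformly random order. When both choices are consistent with the earlier ones in some member of $\mathcal E$, toss a fair coin. Otherwise the choice is forced.

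Suppose that $I$ is good and $H_I=H$. Along the choices that lead to $I$, each of the indices $i$ above is forced if it comes after all of $N_i$, which happens with probability at least $1/(w+1)$. The average over all orders of the number of forced choices is thus at least $\delta=(n-2)/(2w+2)$. By convexity, $I$ is generated with probability at least $2^{\delta-n}$. So at most $2^{n-\delta}$ good sets have $H_I=H$. Summing over $H$ gives $2^{n-2}\le2^k2^{n-\delta}$, that is, $k\ge\delta-2$.
\end{proof}

The bound $2^{\Omega(m/\log m)}$ is the sense in which a logarithmic number of context constants makes a very large set of duples unavoidable. Theorem \ref{counter} with a single block uses at most $m2^{m+1}$.

\section{Notation}

We write $[n]$ for $\{1,\dots,n\}$ and $A-B$ for the difference of sets. Terms are non-empty sets of constants, and $\odot$ is their union. The term $\top$ is the sum of all the constants present when the duple that mentions it is introduced, and it does not change in later extensions.

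From section \ref{sec:pre} onwards an atom is written as the set of constants that are \emph{not} above it. A union of atoms in the sense of \cite{FAS} is therefore an intersection of sets here, and a wider atom is a smaller set. We say that a set of atoms satisfies a sentence when the model it spawns does.

\end{document}
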